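# A central limit theorem for discrete PoPEx sampling that does not require convergent proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior Population Expansion (PoPEx) is an adaptive importance sampler for geostatistical inverse problems. Jäggli [2018] showed that its predictions converge in probability. We determine the distribution of their error for a finite space of facies models, one model type and exact importance weights, in serial and in parallel runs. The studentized error is asymptotically standard normal on the event that the total Kullback-Leibler divergence, which guides the conditioning, stays away from zero. Under each of three explicit conditions this restriction disappears, and the normal approximation has a polynomial rate. One of them is the independence condition that makes the usual PoPEx weights exact.

Neither the proposals nor the variance are assumed to converge, and an example with eight models shows that both can fail to do so. The main tool is a Berry-Esseen bound of order $N^{-1/(2+4\lambda)}$ for samplers that have bounded, nondegenerate increments and depend on running averages in a Lipschitz way. Here $\lambda>0$ bounds the expansion of the mean learning dynamics. Within this class of samplers, the order is optimal.

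**Keywords:** adaptive importance sampling, Bayesian inversion, uncertainty quantification, Berry-Esseen bound, stochastic approximation

# 1 Introduction

## 1.1 Motivation

A posterior probability computed by Monte Carlo sampling, for instance that of a capture zone, should come with an error bar. In hydrogeology each sample requires a flow simulation, so the error bar must usually be obtained from a single run.

The main theoretical result on PoPEx is lemma 4.3.3 of Jäggli [2018]. Under assumptions on the weights and on the covariances between samples, it states that the estimator converges in probability. It gives no error distribution. A later numerical comparison with other methods is due to Juda et al. [2023].

### Adaptive Importance Sampling

The unnormalized error of an adaptive importance sampler is a martingale [Delyon and Portier, 2018]. With bounded variances, almost sure convergence therefore follows by standard arguments. Korba and Portier [2022] also prove almost sure convergence for a kernel-based sampler whose weights are raised to a power.

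Asymptotic normality is more delicate. The central limit theorem of Delyon and Portier [2018] assumes that the conditional variance converges to a constant. They verify this for schemes that learn a fixed target. PoPEx has no fixed target, because it learns from likelihood values that are not corrected for the proposal. What it learns depends on what it has learned before.

### Martingales with Random Variance

A random limit of the variance can be allowed [Hall and Heyde, 1980, Leiner et al., 2026]. Theorem 3.4 of Hall and Heyde [1980] goes further. It asks, roughly, that the total variance carry no information about the increments, which must be verified case by case and yields no rate. The rates of Fan and Shao [2018] require the variance to concentrate around a constant. When the variance does not settle, the usual remedy is to reweight the samples, and thus to change the estimator [Hadad et al., 2021, Leiner et al., 2026].

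Saco [2026] states a self-normalized limit theorem without stabilization, but moment conditions alone cannot give one. To see this, consider a variant of the two-stage example of Hadad et al. [2021]. Add $N$ independent random signs, multiplying the second half by $\sqrt3$ whenever the first half has a positive sum. The probability of a non-positive total tends to $\frac38+\frac16\neq\frac12$. Hence the structure of the learning scheme has to be used.

## 1.2 Preview and Scope

PoPEx learns through running averages. These follow a deterministic recursion closely, even if the recursion has no limit. The variance of a long run can thus be forecast from a short initial part, which contributes little to the error. This leads to three results.

- Proposition 3.2 is a Berry-Esseen bound for bounded, nondegenerate samplers with Lipschitz dependence on running averages. Proposition 4.2 shows that its order is optimal in that class.
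- Theorem 3.5 establishes asymptotic normality of the PoPEx estimator, for finite model spaces and exact weights, on the event that the total divergence stays away from zero. Under any of the conditions (a)–(c) of section 3.3.3, it holds on the whole probability space and with a rate.
- Proposition 4.1 gives a PoPEx problem to which this theorem applies, although the proposals diverge and the variance has no limit, not even a random one.

Section 2 fixes the setting and section 3 contains the theory. Section 4 presents the two examples, and section 5 discusses the limitations.

# 2 Inverse Problem and Conditional Sampler

A **model** $\mathbf m=\{m_1,\dots,m_n\}$ assigns one of $s$ facies to each of $n$ pixels. The **prior** $\rho$ is a probability on the finite set of models, and the **model space** $\mathcal M$ is its support. The **likelihood** $L$ is scaled to take values in $[0,1]$. For a real function $f$, the **posterior** $\sigma$ and the **prediction** $\mu$ are given by

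$$Z=\sum_{\mathbf m}\rho(\mathbf m)L(\mathbf m)>0,\qquad \sigma=\frac{\rho L}{Z},\qquad \mu=\sum_{\mathbf m}f(\mathbf m)\sigma(\mathbf m).$$

We exclude the trivial case where $f$ is constant on the support of $\sigma$.

Let $q_a(i)$ be the prior probability of facies $a$ at pixel $i$, and let $Q$ collect these values. For a set of pixels $I$, let $\rho(\mathbf m_I)$ be the prior probability of agreeing with $\mathbf m$ on $I$.

The **conditional sampler** draws exactly from $\rho$ conditioned on hard data at up to $n_{\max}\ge1$ pixels. PoPEx selects these data independently of each other. For it to be well defined, we assume that any such set of individually possible values has positive prior probability.

# 3 PoPEx Algorithm

## 3.1 Monte Carlo Sampling with Running Averages

We write $\Phi$ for the standard normal distribution function, $\|\cdot\|_p$ for the $L^p$ norm, and $c,C$ for positive constants that may change from line to line. The following facts about martingale differences $X_k$, with respect to any filtration, will be used.

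- *Azuma's inequality.* If $|X_k|\le A$, then $\mathbb P(|X_1+\dots+X_N|\ge x)\le2e^{-x^2/(2NA^2)}$.
- *Burkholder's inequality.* For $p\ge2$, we have $\|\sum X_k\|_p\le C_p(\sum\|X_k\|_p^2)^{1/2}$.
- *Normal approximation* [Bolthausen, 1982; in this form Fan, 2019]. If $|X_k|\le\epsilon\le\frac12$ and the conditional variances sum to $1$ almost surely, then
$$\sup_x\Big|\mathbb P\Big(\sum X_k\le x\Big)-\Phi(x)\Big|\le C\epsilon|\log\epsilon|.\tag{3.1}$$

Let $H_k\in\mathbb R^d$ and $\xi_k\in\mathbb R$ be adapted to a filtration $(\mathcal F_k)$. The vector $H_k$ is what a sampler learns from its $k$-th model, and $\xi_k$ is the contribution of that model to the error. With $\theta_0=0$ and $0/0=0$, put

$$\theta_k=\frac1k\sum_{j\le k}H_j,\qquad S_N=\sum_{k\le N}\xi_k,\qquad U_N=\sum_{k\le N}\xi_k^2,\qquad T_N=\frac{S_N}{\sqrt{U_N}},$$

and $v_k=\mathbb E(\xi_{k+1}^2\mid\mathcal F_k)$. A map $h:\mathbb R^d\to\mathbb R^d$ defines the **mean dynamics**

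$$\Psi_{j,j}(x)=x,\qquad \Psi_{j,k+1}(x)=\frac{k\Psi_{j,k}(x)+h(\Psi_{j,k}(x))}{k+1},\qquad 1\le j\le k.$$

**Assumption 3.1.** *There are $A\ge1$, $\lambda>0$, an integer $k_0\ge1$, and $A$-Lipschitz maps $h:\mathbb R^d\to\mathbb R^d$ and $V:\mathbb R^d\to[1/A,A]$ with $|h|\le A$, such that:*

1. *For all $k\ge0$, we have $|H_{k+1}|\le A$, $|\xi_{k+1}|\le A$, $\mathbb E(\xi_{k+1}\mid\mathcal F_k)=0$ and $v_k\ge1/A$.*
2. *For all $k\ge k_0$, we have $|\mathbb E(H_{k+1}\mid\mathcal F_k)-h(\theta_k)|+|v_k-V(\theta_k)|\le A/k$.*
3. *Each $\Psi_{j,k}$ is Lipschitz with constant $A(k/j)^\lambda$.*

The third item only gives a name to the **expansion exponent** $\lambda$. If $h$ is $(1+\lambda)$-Lipschitz, it holds because $\prod_{i=j+1}^k(1+\lambda/i)\le(k/j)^\lambda$. Nothing else is required of the mean dynamics.

**Proposition 3.2.** *Let assumption 3.1 hold and put $\gamma=1/(2+4\lambda)$. There is $C=C(A,\lambda,d)$ such that*

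$$\sup_x|\mathbb P(T_N\le x)-\Phi(x)|\le CN^{-\gamma}\qquad\text{whenever }(\log N)^2\ge k_0.$$

*Moreover, $\mathbb P(\{T_N\le x\}\cap B)\to\Phi(x)\mathbb P(B)$ for every $x$ and every event $B$.*

Two known devices enter the proof. The comparison with the mean dynamics is classical in stochastic approximation [Benaïm, 1999]. The coefficients in step 3 are the stick-breaking weights of Hadad et al. [2021], who also suggest basing them on a forecast. They use such weights to define a new estimator. We use them only for comparison with the unweighted sum.

*Proof.* Put $N_*=N^{2\lambda/(1+2\lambda)}$, so that $\sqrt{N_*/N}=N^{-\gamma}$. We may assume that $N$ is large, and in particular that $k_0\le N_*\le N/2$. Define $\delta_0=1$ and

$$\delta_k=\min\{1,(N/k)^\lambda k^{-1/2}\}=\min\{1,(N_*/k)^{\lambda+1/2}\}.$$

Below, $p\ge2$ is arbitrary and constants may depend on it.

*Step 1: forecast of the state.* Let $k_0\le j\le k\le2j$. We have

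$$k\big(\theta_k-\Psi_{j,k}(\theta_j)\big)=\sum_{i=j}^{k-1}\big(H_{i+1}-h(\theta_i)\big)+\sum_{i=j}^{k-1}\big(h(\theta_i)-h(\Psi_{j,i}(\theta_j))\big).$$

The first sum differs by at most $A$ from a martingale with bounded increments. Hence $y_k=\|\theta_k-\Psi_{j,k}(\theta_j)\|_p$ satisfies $y_k\le Cj^{-1/2}+\frac Aj\sum_{i=j}^{k-1}y_i$. Gronwall's inequality gives $y_k\le Cj^{-1/2}$.

For general $k\in[j,N]$, put $t_i=\min\{2^ij,k\}$ and telescope the quantities $\Psi_{t_i,k}(\theta_{t_i})$. By the bound just proved and item 3,

$$\|\theta_k-\Psi_{j,k}(\theta_j)\|_p\le C\sum_{i\ge0}\Big(\frac N{2^ij}\Big)^\lambda(2^ij)^{-1/2}\le C(N/j)^\lambda j^{-1/2}.\tag{3.2}$$

*Step 2: forecast of the variance.* For $0\le k<N$, let

$$R_k=\sum_{i=k}^{N-1}v_i,\qquad \hat R_k=\mathbb E(R_k\mid\mathcal F_k),\qquad e_k=\frac{|R_k-\hat R_k|}{N-k}\le A^2.$$

We claim that

$$\|e_k\|_p\le C\delta_k,\qquad\text{and}\qquad e_k\le C\frac{N-k}N\quad\text{almost surely}.\tag{3.3}$$

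The first bound is trivial for $k<N_*$. For $k\ge N_*$, equation (3.2) and item 2 show that $R_k$ is within $C(N-k)\delta_k$, in $L^p$, of $\sum_{i=k}^{N-1}V(\Psi_{k,i}(\theta_k))$. This sum is $\mathcal F_k$-measurable, so the same holds for $\hat R_k$.

The second bound is trivial for $k<N/2$. For $N/2\le k\le i<N$, we have $|\theta_i-\theta_k|\le2A(i-k)/k$, and therefore $|v_i-v_k|\le C(N-k)/N$. Thus both $R_k$ and $\hat R_k$ are within $C(N-k)^2/N$ of $(N-k)v_k$.

*Step 3: a martingale of variance one.* Define

$$b_k=\prod_{j<k}\Big(1-\frac{v_j}{\hat R_j}\Big),\qquad g_k=\sqrt{b_k/\hat R_k},\qquad G_j=\sum_{k<j}g_k\xi_{k+1}.$$

The coefficient $g_k$ is $\mathcal F_k$-measurable and $g_k^2v_k=b_k-b_{k+1}$. Furthermore $b_0=1$, and $b_N=0$ because $\hat R_{N-1}=v_{N-1}$. So the conditional variances of $G_N-G_j$ sum exactly to $b_j$.

Since $R_k/R_0=\prod_{j<k}(1-v_j/R_j)$, we have for $k<N$

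$$\log(g_k^2R_0)=\log\frac{R_k}{\hat R_k}+\sum_{j<k}\Big[\log\Big(1-\frac{v_j}{\hat R_j}\Big)-\log\Big(1-\frac{v_j}{R_j}\Big)\Big].$$

Both $R_j$ and $\hat R_j$ are at least $(N-j)/A$. For $j\le N-2$ they are also at least $v_j+1/A$, so the arguments of the logarithms stay away from zero. It follows that

$$|\log(g_k^2R_0)|\le Ce_k+C\sum_{j<k}\frac{e_j}{N-j}.\tag{3.4}$$

By the second part of (3.3), the right side is bounded by a constant. Hence $cN^{-1/2}\le g_k\le CN^{-1/2}$ almost surely.

Let $\beta=\min\{\lambda+\frac12,\frac34\}>\frac12$. We have $\delta_j\le(N_*/j)^\beta$ for $j\ge1$, and $\delta_j\le CN^{-1/2}$ for $j\ge N/2$. Therefore

$$\sum_{j<N}\frac{\delta_j}{N-j}\le CN^{-2\beta\gamma}+CN^{-1/2}\log N\le CN^{-\gamma'}$$

for some $\gamma'\in(\gamma,\frac12)$. Equations (3.3) and (3.4) now give

$$\|g_k-R_0^{-1/2}\|_p\le CN^{-1/2}(\delta_k+N^{-\gamma'}).\tag{3.5}$$

*Step 4: comparison of $T_N$ and $G_N$.* With $t=\lceil N/2\rceil$, write $T_N=G_N+\Delta+\Delta'$, where

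$$\Delta=\sum_{k<t}(g_t-g_k)\xi_{k+1},$$

$$\Delta'=\big(T_N-S_NR_0^{-1/2}\big)+S_N\big(R_0^{-1/2}-g_t\big)+\sum_{k=t}^{N-1}(g_t-g_k)\xi_{k+1}.$$

By Azuma's inequality, $|S_N|+|U_N-R_0|\le C\sqrt{N\log N}$ outside an event of probability $C/N$. The first term of $\Delta'$ is then at most $CN^{-1/2}\log N$ in absolute value. The other two have $L^p$ norm at most $CN^{-\gamma'}$, by (3.5) and the inequalities of Hölder and Burkholder. Markov's inequality with a large $p$ yields

$$\mathbb P(|\Delta'|>N^{-\gamma})\le C/N.\tag{3.6}$$

In $\Delta$, the term $k=0$ is $O(N^{-1/2})$. Split the other terms into blocks $j\le k<\min\{2j,t\}$ with $j=1,2,4,\dots$. A block contributes

$$(g_t-g_j)\sum_k\xi_{k+1}+\sum_k(g_j-g_k)\xi_{k+1}.$$

Apply the Cauchy-Schwarz inequality to the first part and orthogonality to the second. By (3.5), the $L^1$ norm of the block is at most $C\sqrt{j/N}\,(\delta_j+N^{-\gamma'})$. Now $\sqrt j\,\delta_j$ equals $\sqrt j$ for $j\le N_*$ and $\sqrt{N_*}(N_*/j)^\lambda$ for $j>N_*$. Both dyadic sums are geometric, so

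$$\mathbb E|\Delta|\le C\sqrt{N_*/N}+CN^{-\gamma'}\le CN^{-\gamma}.\tag{3.7}$$

*Step 5: conclusion.* Let $0\le j\le t$, so that $b_j=g_j^2\hat R_j\ge c$. Apply (3.1) to $(G_N-G_j)/\sqrt{b_j}$ under $\mathbb P(\cdot\mid B)$, for every $B\in\mathcal F_j$ of positive probability. This gives, almost surely,

$$\sup_x\big|\mathbb P(G_N-G_j\le x\mid\mathcal F_j)-\Phi(x/\sqrt{b_j})\big|\le CN^{-1/2}\log N.\tag{3.8}$$

The variables $\Delta$ and $G_t$ are $\mathcal F_t$-measurable. Hence (3.8) with $j=t$ implies

$$|\mathbb P(G_N+\Delta\le x)-\mathbb P(G_N\le x)|\le C\,\mathbb E|\Delta|+CN^{-1/2}\log N.$$

By (3.7), and (3.8) with $j=0$, the distribution function of $G_N+\Delta$ is within $CN^{-\gamma}$ of $\Phi$. By (3.6), so is that of $T_N$.

For fixed $j$, we have $G_j\to0$ and $b_j\to1$ uniformly as $N\to\infty$, while $T_N-G_N\to0$ in probability. Thus (3.8) proves the last claim for $B\in\mathcal F_j$. For general $B$, approximate $\mathbb P(B\mid\mathcal F_\infty)$ in $L^1$ by $\mathbb P(B\mid\mathcal F_j)$. □

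## 3.2 Serial and Parallel PoPEx Sampling

We number the jobs in the order in which they are launched. At most $n_{\rm par}$ of them run simultaneously, and $n_{\rm par}=1$ is the serial algorithm. Let $\mathcal F_k$ contain the outcomes of the first $k$ jobs, finished or not, and all that happens before job $k+1$ starts. The set $J_k\subset\{1,\dots,k\}$ of results received by then is $\mathcal F_k$-measurable and omits fewer than $n_{\rm par}$ indices. Running times may depend on the models.

The **probability maps** $P^k$ have the entries

$$p^k_a(i)=\frac{\sum_{j\in J_k}L(\mathbf m^j)\mathbf 1\{m_i^j=a\}}{\sum_{j\in J_k}L(\mathbf m^j)},$$

with $P^k=Q$ while the denominator is zero. For maps $P$, the **divergence map** and its normalization are

$$D_i(P)=\sum_ap_a(i)\log\frac{p_a(i)}{q_a(i)},\qquad D=\sum_iD_i,\qquad \widetilde D_i=\frac{D_i+\eta}{D+n\eta}.$$

The original algorithm has $\eta=0$, and we allow any $\eta\ge0$. If the denominator vanishes, we put $\widetilde D_i=1/n$.

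Job $k+1$ uses $P=P^k$ and fresh random numbers to perform four steps:

1. Draw $n_k$ uniformly from $\{0,\dots,n_{\max}\}$.
2. Draw $n_k$ pixels independently from $\widetilde D$, and let $I$ be the set of pixels drawn.
3. Independently for each $i\in I$, draw a facies from $p_\cdot(i)$.
4. Draw $\mathbf m^{k+1}$ from the prior conditioned on these hard data.

The law $\tau_P$ of $I$ is a polynomial in $\widetilde D$, and $\tau_P(\emptyset)=\pi_0:=1/(n_{\max}+1)$. Given $\mathcal F_k$, the pair $(I,\mathbf m)$ has probability

$$\tau_P(I)\,\rho(\mathbf m)\,r_P(\mathbf m,I),\qquad r_P(\mathbf m,I)=\frac{\prod_{i\in I}p_{m_i}(i)}{\rho(\mathbf m_I)}.\tag{3.9}$$

Summing over $I$ gives the **proposal** $\phi_P$. If $\rho_*$ is the minimum of $\rho(\mathbf m_I)$ over $\mathbf m\in\mathcal M$ and $|I|\le n_{\max}$, then

$$\pi_0\rho\le\phi_P\le\rho/\rho_*.\tag{3.10}$$

## 3.3 Posterior Event Prediction

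### 3.3.1 Computation of the Weights

Two exact weights appear in Jäggli [2018], and we treat both:

$$w=\frac{L(\mathbf m)\rho(\mathbf m)}{\phi_P(\mathbf m)}\qquad\text{or}\qquad w=\frac{L(\mathbf m)}{r_P(\mathbf m,I)}.\tag{3.11}$$

The first is the **marginal weight** of lemma 4.3.3 in that work. The second is the **conditional weight** given by its equation (4.20). They differ in general. The practical formula (4.22) of that work replaces $\rho(\mathbf m_I)$ by $\prod_{i\in I}q_{m_i}(i)$ in the conditional weight.

Let $w_k$ be the weight of $\mathbf m^k$. The **effective sample size** of the powers $w_1^\alpha,\dots,w_N^\alpha$ is $n_e(\alpha)=(\sum w_k^\alpha)^2/\sum w_k^{2\alpha}$. Given a threshold $l_0$, PoPEx takes $\alpha=1$ if $n_e(1)\ge l_0$, and otherwise solves $n_e(\alpha)=l_0$. With $\tilde w_k=w_k^\alpha/\sum_jw_j^\alpha$, the **PoPEx estimator**, its **standard error** and the **studentized error** are given by

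$$\hat\mu_{\alpha,\rm sn}=\sum_{k\le N}\tilde w_kf(\mathbf m^k),\qquad \hat s_N^2=\sum_{k\le N}\tilde w_k^2\big(f(\mathbf m^k)-\hat\mu_{\alpha,\rm sn}\big)^2,\qquad \hat T_N=\frac{\hat\mu_{\alpha,\rm sn}-\mu}{\hat s_N}.$$

Where these quantities are undefined, they may be given arbitrary values.

Call a pair $(i,a)$ **active** if $\sigma(m_i=a)>0$, and let $d$ be the number of active pairs. Let $H(\mathbf m)\in[0,1]^d$ have the coordinates $L(\mathbf m)\mathbf 1\{m_i=a\}$. In the notation of section 3.1, we take

$$H_k=H(\mathbf m^k),\qquad \xi_k=w_k\big(f(\mathbf m^k)-\mu\big).$$

The delayed average $\theta_k'=\frac1k\sum_{j\in J_k}H_j$ satisfies $|\theta_k'-\theta_k|\le C/k$.

Put $K=[c_0,1]^d$, where $3c_0$ is the minimum of $\pi_0Z\sigma(m_i=a)$ over the active pairs. For $\theta\in K$, define maps $P(\theta)$ by $p_a(i)=\theta(i,a)/\sum_b\theta(i,b)$, with zero entries at inactive pairs. Then $P^k=P(\theta_k')$ whenever $\theta_k'\in K$.

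On $K$, the ratio $r_P(\mathbf m,I)$ is bounded away from zero for every $\mathbf m$ with $L(\mathbf m)>0$. Both weights are therefore bounded there. For every function $g$, equation (3.9) gives

$$\mathbb E_{P(\theta)}\big(w\,g(\mathbf m)\big)=Z\sum_{\mathbf m}g(\mathbf m)\sigma(\mathbf m).\tag{3.12}$$

In particular, $\xi=w(f-\mu)$ has mean zero. We define

$$h(\theta)=\mathbb E_{P(\theta)}(H),\qquad V(\theta)=\mathbb E_{P(\theta)}(\xi^2).$$

By (3.12) and the Cauchy-Schwarz inequality, $V\ge(Z\sum|f-\mu|\sigma)^2>0$ on $K$.

### 3.3.2 Degeneracy of the Weights

**Lemma 3.3.** *The event $E_k=\{\theta_k,\theta_k'\in K\}$ has probability at least $1-Ce^{-ck}$, and $w_k\le Ck^{n_{\max}}$ almost surely. Outside an event of probability $CN^{-2}$, we have $\sum_{k\le N}w_k\ge ZN/2$ and $n_e(1)\ge cN$. Almost surely, $\frac1N\sum_{k\le N}w_k\to Z$.*

*Proof.* By (3.10), each coordinate of $H_{k+1}$ has conditional mean at least $3c_0$. Azuma's inequality and $|\theta_k'-\theta_k|\le C/k$ give the first claim.

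Marginal weights are at most $1/\pi_0$. Since $\mathcal M$ is finite, each positive entry of $P^k$ is at least $c/(k+1)$. This bounds the conditional weights.

With probability at least $1-CN^{-2}$, all $E_k$ with $k\ge(\log N)^2$ occur, and then $\sum_{k\le N}w_k^2\le CN$. By (3.12), the variables $(w_{k+1}-Z)\mathbf 1_{E_k}$ are bounded martingale differences. Azuma's inequality and the Borel-Cantelli lemma give the remaining claims. □

### 3.3.3 Regularity of the Learning Scheme

For $\eta=0$, the normalization of the divergence map is singular at $P=Q$. Each of the following conditions makes this singularity harmless.

- **(a)** The map is regularized, that is, $\eta>0$.
- **(b)** We have $\rho(\mathbf m_I)=\prod_{i\in I}q_{m_i}(i)$ whenever $|I|\le n_{\max}$.
- **(c)** For some pair $(i,a)$, we have $\pi_0\rho_*\,(1-q_a(i))\,\sigma(m_i=a)>q_a(i)\,\sigma(m_i\ne a)$.

Condition (b) says that the practical formula for the weights is exact. It holds for every prior if $n_{\max}=1$. Condition (c) says that the data nearly determine one pixel that is uncertain under the prior.

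For $\kappa\ge0$, put $K_\kappa=\{\theta\in K:D(P(\theta))+n\eta\ge\kappa\}$.

**Lemma 3.4.** *The maps $h$ and $V$ are Lipschitz on $K_\kappa$ for every $\kappa>0$. Under any of (a)–(c), there is $\kappa\ge0$, depending only on $\rho,L,n_{\max},\eta$, such that they are Lipschitz on $K_\kappa$ and*

$$\mathbb P(\theta_k,\theta_k'\in K_\kappa)\ge1-Ce^{-ck}.\tag{3.13}$$

*Proof.* For $L(\mathbf m)>0$, put $F^\pm_{\mathbf m}=\sum_I\tau_P(I)\,r_P(\mathbf m,I)^{\pm1}$, and note that $F^+_{\mathbf m}\ge\pi_0$. With sums over these models, we have $h=\sum\rho HF^+$. For marginal and conditional weights, respectively,

$$V=\sum\rho L^2(f-\mu)^2/F^+\qquad\text{and}\qquad V=\sum\rho L^2(f-\mu)^2F^-.$$

It suffices to show that $F^\pm$ is Lipschitz. The functions $P(\theta)$, $D_i$ and $r^{\pm1}$ are smooth near the cube $K$, and hence Lipschitz on it. On $K_\kappa$ the denominator of $\widetilde D$ is at least $\kappa$. This proves the first claim.

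Under (a), take $\kappa=n\eta$. Then $K_\kappa=K$, and lemma 3.3 gives (3.13).

Under (b), we may suppose $\eta=0$, and we take $\kappa=0$. Again (3.13) holds, and we must prove the Lipschitz property on all of $K$. If some pair with $q_a(i)>0$ is inactive, then $D$ is bounded away from zero on $K$ by Pinsker's inequality, and we are done.

Otherwise $u=r^{\pm1}-1$ is a Lipschitz function of $P$ that vanishes at $Q$. Take two maps $P,P'$ with $t=|P-Q|\ge|P'-Q|$ and $t>0$. Pinsker's inequality gives $D(P)\ge ct^2$. The gradient of $D_i$ along the simplex vanishes at $Q$, so $|D_i(P)-D_i(P')|\le Ct|P-P'|$. Consequently,

$$|\widetilde D(P)-\widetilde D(P')|\le C|P-P'|/t.$$

This also holds when $P'=Q$, since then $|P-P'|=t$. As $|u(P)|\le Ct$, we obtain

$$|\tau_Pu(P)-\tau_{P'}u(P')|\le|\tau_P-\tau_{P'}|\,|u(P)|+|u(P)-u(P')|\le C|P-P'|.$$

Summing over $I$ shows that $F^\pm-1$ is Lipschitz.

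Under (c), equation (3.10) shows that the bounded variables $L(\mathbf m^k)(\mathbf 1\{m^k_i=a\}-q_a(i))$ have conditional mean at least some $c_1>0$. With probability at least $1-Ce^{-ck}$, both their average and their delayed average exceed $c_1/2$, and $E_k$ occurs. Since $L\le1$, we then have $p_a(i)-q_a(i)\ge c_1/2$ for $P(\theta_k)$ and $P(\theta'_k)$. Pinsker's inequality gives (3.13) with $\kappa=c_1^2/2$. □

### 3.3.4 Convergence of the PoPEx Estimator

**Theorem 3.5.** *Consider the finite inverse problem of section 2 and the algorithm of section 3.2, with any fixed $n_{\rm par}$ and either of the weights (3.11). Let $l_0$ be fixed, or more generally $l_0=o(N)$.*

*(i) Almost surely, $\alpha=1$ for all large $N$, $\hat s_N=O(N^{-1/2})$, and*

$$\limsup_{N\to\infty}\frac{|\hat\mu_{\alpha,\rm sn}-\mu|}{\hat s_N\sqrt{2\log\log N}}=1.$$

*(ii) For every $x$ and every event $B\subset\{\liminf_kD(P^k)>0\}$,*

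$$\mathbb P(\{\hat T_N\le x\}\cap B)\to\Phi(x)\,\mathbb P(B).$$

*(iii) Under any of the conditions (a)–(c), the limit in (ii) holds for every event $B$, and*

$$\sup_x\big|\mathbb P(\hat T_N\le x)-\Phi(x)\big|\le CN^{-1/(2+4\lambda)}.$$

*Here $C$ is independent of $N$, and $\lambda>0$ depends only on $\rho$, $L$, $n_{\max}$ and $\eta$.*

Given lemma 3.3, part (i) is standard martingale theory. The main content lies in (ii) and (iii).

*Proof.* For large $N$, lemma 3.3 gives $\alpha=1$ outside an event of probability $CN^{-2}$. In that case $\hat\mu_{\alpha,\rm sn}-\mu=S_N/\sum w_k$ and $\hat T_N=S_N/\hat U_N^{1/2}$, where $\hat U_N=\sum w_k^2(f(\mathbf m^k)-\hat\mu_{\alpha,\rm sn})^2$. Outside the same event, the triangle inequality gives

$$\big|\hat U_N^{1/2}-U_N^{1/2}\big|\le\frac{|S_N|}{\sqrt{n_e(1)}}\le\frac{C|S_N|}{\sqrt N}.\tag{3.14}$$

(i) By the Borel-Cantelli lemma, almost surely $E_k$ occurs for all large $k$, and the statements above hold for all large $N$. The variables $\xi_{k+1}\mathbf 1_{E_k}$ are bounded martingale differences. The sum $\Sigma_N$ of their first $N$ conditional variances is of exact order $N$, and $U_N/\Sigma_N\to1$ by Azuma's inequality.

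For bounded martingale differences with $\Sigma_N\to\infty$, the absolute partial sums divided by $\sqrt{2\Sigma_N\log\log\Sigma_N}$ have limit superior $1$ almost surely [Stout, 1970]. Together with (3.14) and lemma 3.3, this proves (i).

(ii) Fix $k_0$ and a nonempty set $K_\kappa$ on which $h$ and $V$ are Lipschitz. Extend each coordinate to a Lipschitz function on $\mathbb R^d$, and truncate it to preserve its bounds. Let $\lambda>0$ be an expansion exponent of the extended $h$. Define the stopping time

$$\nu=\inf\{k\ge k_0:\theta_k\notin K_\kappa\text{ or }\theta_k'\notin K_\kappa\}.$$

Adjoin independent random signs $\epsilon_k$ to the filtration. We define an auxiliary process, with running averages $\theta^*_k$, by

$$H^*_{k+1}=\begin{cases}H_{k+1}&\text{if }k<\nu,\\ h(\theta_k^*)&\text{otherwise,}\end{cases}\qquad \xi^*_{k+1}=\begin{cases}\xi_{k+1}&\text{if }k_0\le k<\nu,\\ \sqrt{V(\theta_k^*)}\,\epsilon_{k+1}&\text{otherwise.}\end{cases}$$

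For $k_0\le k<\nu$ we have $\theta^*_k=\theta_k$. The conditional moments are then $h(\theta_k')$ and $V(\theta_k')$, which are within $C/k$ of $h(\theta_k)$ and $V(\theta_k)$. Thus the auxiliary process satisfies assumption 3.1, with $A$ and $\lambda$ independent of $k_0$.

Let $(\log N)^2\ge k_0$. On $\{\nu=\infty\}$, the sequences $\xi$ and $\xi^*$ differ only in their first $k_0$ terms. By lemma 3.3,

$$|S_N-S_N^*|+|U_N-U_N^*|\le Ck_0^{2n_{\max}+1}.$$

Outside an event of probability $C/N$, Azuma's inequality gives $|S_N^*|\le C\sqrt{N\log N}$ and $U_N^*\ge cN$. Combining these bounds with (3.14), we obtain

$$\mathbb P\Big(\nu=\infty,\ |\hat T_N-T_N^*|>CN^{-1/2}(\log N)^{4n_{\max}+2}\Big)\le C/N.\tag{3.15}$$

The second part of proposition 3.2 now proves the limit for every $B\subset\{\nu=\infty\}$.

Choose $\kappa=1/k_0$ and let $k_0\to\infty$. The events $\{\nu=\infty\}$ increase. Their union contains $\{\liminf D(P^k)>0\}$ up to a null set, because $E_k$ occurs eventually, $D$ is Lipschitz on $K$, and $\theta_k-\theta_k'\to0$. This proves (ii).

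(iii) Take $\kappa$ from lemma 3.4. Then $\mathbb P(\nu<\infty)\le Ce^{-ck_0}$ by (3.13), so letting $k_0\to\infty$ proves the limit for every $B$.

For the rate, take $k_0=\lfloor(\log N)^2\rfloor$, which gives $\mathbb P(\nu<\infty)\le C/N$. The bound follows from (3.15) and proposition 3.2, since $1/(2+4\lambda)<\frac12$. Finally, $h$ and $K_\kappa$ depend only on $\rho,L,n_{\max},\eta$, and so $\lambda$ can be chosen to depend only on these. □

# 4 Applications

## 4.1 A Learning Scheme That Does Not Converge

In this example, three equally good models displace each other in turn. The construction imitates the rock-paper-scissors dynamics of evolutionary game theory [Hofbauer and Sigmund, 1998].

### Model Space

There are four pixels $0,1,2,3$ and three facies $0,1,2$. The indices $j\in\{1,2,3\}$ are read cyclically. For a small $\varepsilon>0$ and $\ell=\log(1/\varepsilon)$, the eight models are as follows. Pixels that are not listed have facies $0$.

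| Model | Facies | Prior | Likelihood |
|---|---|---|---|
| $\mathbf a^j$, $j=1,2,3$ | $1$ at pixels $0$ and $j$; $2$ at pixel $j+1$ | $\varepsilon$ | $1$ |
| $\mathbf b^j$, $j=1,2,3$ | $2$ at pixel $j$ | $\varepsilon\ell$ | $0$ |
| $\mathbf b^0$ | $1$ at pixel $0$ | $33\varepsilon$ | $0$ |
| $\mathbf 0$ | $0$ everywhere | the remainder | $0$ |

We run the serial algorithm with $\eta=0$ and $n_{\max}=1$, and take for $f$ the indicator of $\mathbf a^1$. Condition (b) holds, so all of theorem 3.5 applies.

### Convergence Analysis

**Proposition 4.1.** *For all sufficiently small $\varepsilon$, almost surely neither the maps $P^k$ nor the proposals converge. For either choice of weights, $N\hat s_N^2$ does not converge in probability to any random variable.*

*Proof.* Let $\vartheta_k\in\mathbb R^3$ collect the frequencies of $\mathbf a^1,\mathbf a^2,\mathbf a^3$ among the first $k$ models. From an almost surely finite time on, $\vartheta_k\neq0$. The maps are then determined by $x(\vartheta_k)$, where $x(\vartheta)=\vartheta/|\vartheta|_1$.

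*Mean dynamics.* At pixel $j$, the facies $1,2,0$ have learned probabilities $x_j,x_{j-1},x_{j+1}$. Their prior probabilities are $\varepsilon$, $\varepsilon(1+\ell)$ and $q=1-\varepsilon(2+\ell)$. Also $D_0=\log(1/(36\varepsilon))$. By (3.9), the probability of proposing $\mathbf a^j$ is

$$\varphi_j(x)=\frac12\Big[\varepsilon+\frac{\widetilde D_0}{36}+x_j\Big(\widetilde D_j+\frac{\widetilde D_{j+1}}{1+\ell}+\frac{\varepsilon\widetilde D_{j+2}}q\Big)\Big].$$

As $\varepsilon\to0$, we have $D_0/\ell\to1$ and $D_j/\ell\to1-x_{j+1}$, so $D/\ell\to3$ and

$$\varphi_j(x)\to\frac16\Big[\frac1{36}+x_j(1-x_{j+1})\Big].\tag{4.1}$$

These limits are uniform on the simplex, and hold in $C^1$ on compact subsets of its interior. In particular, $\varphi_j\ge1/300$ for small $\varepsilon$. The frequencies satisfy

$$\vartheta_{k+1}=\vartheta_k+\frac{F(\vartheta_k)+\zeta_{k+1}}{k+1},\qquad F(\vartheta)=\varphi(x(\vartheta))-\vartheta,$$

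with bounded martingale differences $\zeta_k$. Almost surely, $\vartheta_k$ differs by $o(1)$ from the Cesàro mean of $\varphi(x(\vartheta_k))$. Hence it eventually stays in $[1/400,1]^3$.

*The only equilibrium is unstable.* Consider first the limit (4.1). At a zero of $F$, the quantity $1/(36x_j)-x_{j+1}$ does not depend on $j$. So $x_{j+1}$ is one and the same strictly decreasing function of $x_j$. On a cycle of odd length this forces $x=x^*=(\frac13,\frac13,\frac13)$, and then $\vartheta_j=1/24$.

The Jacobian of $F$ at this point has the radial eigenvalue $-1$. On vectors with $\sum u_j=0$, it acts by $u_j\mapsto-\frac19u_j-\frac49u_{j+1}$, with eigenvalues $(1\pm2\sqrt3\,\mathrm i)/9$.

For small $\varepsilon$, all zeros of $F$ lie in $[1/300,1]^3$. By $C^1$ convergence and invertibility of the Jacobian, there is exactly one zero $\vartheta^*$, and it has an eigenvalue with positive real part. Cyclic symmetry gives $x(\vartheta^*)=x^*$.

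Theorem 1 of Pemantle [1990] states that such a recursion converges to such a zero with probability $0$, provided that $F$ is $C^2$ near it and $\mathbb E(\langle\zeta_{k+1},u\rangle^+\mid\mathcal F_k)\ge c$ for all unit vectors $u$. The noise condition holds because $\zeta_{k+1}$ is the centered version of a vector that equals $0$ and each of the three coordinate vectors with probability bounded below. Therefore $\mathbb P(\vartheta_k\to\vartheta^*)=0$.

Convergence of the maps or of the proposals would make $\varphi(x(\vartheta_k))$ converge. Then $\vartheta_k$ would converge to a zero of $F$. This proves the first claim.

*The process stays away from the equilibrium.* Put $y_k=|x(\vartheta_k)-x^*|^2$. By the above, $\limsup y_k>0$ almost surely. Taylor's formula shows that, up to the terms of an almost surely convergent series, $y_{k+1}-y_k$ equals

$$\frac{2\,\langle x-x^*,\ \varphi(x)-|\varphi(x)|_1x\rangle}{(k+1)\,|\vartheta_k|_1},\qquad x=x(\vartheta_k).$$

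In the limit (4.1), the quadratic part of this scalar product at $x^*$ is $|x-x^*|^2/72$. For small $\varepsilon$, the expression is therefore non-negative whenever $y_k$ is below some $y_0>0$. The increments of $y_k$ and the tails of the series tend to zero. So $y_k$ crosses any fixed interval $[y',y'']\subset(0,y_0)$, with $y'<y''$, downwards only finitely often. It follows that

$$\liminf y_k>0\quad\text{almost surely}.\tag{4.2}$$

*The variance has no limit.* Let $M_j(x)=\mathbb E(w^2\mathbf 1\{\mathbf m=\mathbf a^j\})$. The variance function for the indicator of $\mathbf a^j$ is $V_j=\frac13M_j+\frac19\sum_iM_i$. By lemma 3.3 and the proof of theorem 3.5(i), $Z^2N\hat s_N^2$ differs by $o(1)$ from the Cesàro mean of $V_1(x(\vartheta_k))$.

Suppose that this mean converges in probability. The sequence $V_1(x(\vartheta_k))$ has increments $O(1/k)$, so it is within $O(t)$ of its average over $[k,(1+t)k]$. Letting $k\to\infty$ and then $t\to0$, we see that it converges in probability itself. By symmetry so do $V_2$ and $V_3$, and hence all $M_j$.

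For marginal weights, $M_j=\varepsilon^2/\varphi_j$. For conditional weights,

$$\frac{2M_j}\varepsilon=1+36\varepsilon\widetilde D_0+\frac{\varepsilon\widetilde D_j+\varepsilon(1+\ell)\widetilde D_{j+1}+q\widetilde D_{j+2}}{x_j}\to\frac23+\frac1{3x_j}$$

in $C^1$ on the compact convex set $\{x:\min_j x_j\ge1/400\}$. The limit map shrinks distances by a factor of at most $3$, so $x\mapsto M(x)$ is injective on this set for small $\varepsilon$.

In both cases $\varphi(x(\vartheta_k))$ converges in probability, and thus in $L^1$. Then $\vartheta_k$ converges in probability to a zero of $F$, which contradicts (4.2). □

## 4.2 Optimality of the Rate

The second example is a general adaptive importance sampler. Its later proposals are decided by the random fluctuations around iteration $N_*$.

**Proposition 4.2.** *For every $\lambda>0$ there are $A$ and $c>0$ with the following property. For each large $N$, some adaptive importance sampler satisfies assumption 3.1 with $d=k_0=1$ and*

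$$\mathbb P(T_N\le0)\le\tfrac12-cN^{-1/(2+4\lambda)}.$$

*Proof.* Let $\sigma$ be uniform on $\{-1,1\}\times\{0,1\}$ and $f(\mathbf m)=m_1m_2$, so that $\mu=0$. In state $\theta$, draw $m_1$ uniformly and, independently, put $m_2=1$ with probability $\pi(\theta)$. Here $\pi=\frac12$ on $(-\infty,\frac12]$, $\pi=\frac34$ on $[1,\infty)$, and $\pi$ is affine in between. Then $\xi=m_1m_2/(2\pi(\theta))$ and $V(\theta)=1/(4\pi(\theta))\in[\frac13,\frac12]$.

Let $u=\lfloor c_2N_*\rfloor$ with a small constant $c_2$. The product $\Pi_k=\prod_{i\le k}(1+\lambda/i)$ is of exact order $k^\lambda$. Define

$$h(\theta)=(1+\lambda)\max\{-1,\min\{\theta,1\}\},\qquad H_k=h(\theta_{k-1})+\frac{k\Pi_k}{2u\Pi_{2u}}\,m_1^k\,\mathbf 1\{u<k\le2u\}.$$

Assumption 3.1 holds with $A$ depending only on $\lambda$. By induction, for $k\le2u$,

$$\theta_k=\frac{\Pi_k}{2u\Pi_{2u}}\sum_{u<i\le k}m_1^i\in[-\tfrac12,\tfrac12].$$

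So the first $2u$ models are independent and uniform. With $W=\sum_{u<i\le2u}m_1^i$, we have $\theta_{2u}=W/(2u)$ and $\mathbb E(S_{2u}\mid W)=W/2$.

The later states, and the remaining variance $R=\sum_{k=2u}^{N-1}V(\theta_k)$, are functions of $W$. We always have $R\le\bar R:=(N-2u)/2$, with equality if $W\le0$. If $W\ge\sqrt u$, induction gives

$$\theta_k\ge\min\Big\{1,\frac{\Pi_k}{2\sqrt u\,\Pi_{2u}}\Big\},\qquad k\ge2u.$$

Since $(N/u)^\lambda u^{-1/2}\ge c_2^{-\lambda-1/2}$, a small $c_2$ ensures $\theta_k\ge1$ for all $k\ge N/2$. In that case $R^{-1/2}-\bar R^{-1/2}\ge cN^{-1/2}$. As $\mathbb P(W\ge\sqrt u)\ge c$, we obtain

$$\mathbb E\big(S_{2u}R^{-1/2}\big)=\tfrac12\,\mathbb E\big(W(R^{-1/2}-\bar R^{-1/2})\big)\ge c\sqrt{u/N}\ge cN^{-\gamma}.$$

Given $\mathcal F_{2u}$, the remaining increments are independent, centered and bounded. The classical Berry-Esseen theorem and a Taylor expansion of $\Phi$ give

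$$\mathbb P(S_N\le0)=\mathbb E\,\Phi\big(-S_{2u}R^{-1/2}\big)+O(N^{-1/2})=\frac12-\Phi'(0)\,\mathbb E\big(S_{2u}R^{-1/2}\big)+O\big(N^{-3\gamma}+N^{-1/2}\big).$$

The error term is $o(N^{-\gamma})$, and $T_N$ has the sign of $S_N$. □

# 5 Discussion and Conclusion

In the setting of theorem 3.5(iii), the interval $\hat\mu_{\alpha,\rm sn}\pm z\,\hat s_N$ covers $\mu$ with probability $2\Phi(z)-1$, up to a polynomially small error. It is computed from one run and needs no further forward simulation. Parallel execution with a fixed number of workers changes the constant of the bound, but not its exponent. Section 4.1 shows that the interval can be valid even though the maps $P^k$ never settle.

### Limitations

The theorem concerns discrete facies models of one type, an exact conditional sampler and exact weights. The product approximation of the weights is covered only under condition (b). The constants can be large, and the exponent small, when $n$ is large.

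The lower bound of section 4.2 concerns the class of assumption 3.1, with a sampler that depends on $N$. A particular PoPEx problem may have a faster rate.

### Open Questions

If none of (a)–(c) holds, we have not determined the error distribution on runs with $\liminf D(P^k)=0$. There, small fluctuations of $P^k-Q$ can control where the hard data are placed, and only theorem 3.5(i) is available. It would also be useful to estimate $\lambda$ from a run.
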